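# On the Price of an Unknown Graph in Nonparametric Inference with Many Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many interacting mediators root-$n$ inference on an individual mediation effect can accommodate. The $p$ mediators follow a directed acyclic graph of bounded in-degree. Each conditional density is $s$-Hölder in at most $\kappa<2s$ variables, and the outcome regression is an arbitrary bounded function of all the mediators. When the graph is given, the direct interventional effect is root-$n$ estimable if and only if $p=O(n^{(2s-\kappa)/(2s+\kappa)})$. When it is unknown, the boundary falls to $n^{(2s-\kappa)/(4s)}$, up to a factor smaller than $\sqrt{\log n}$. Ignorance of the graph therefore has a polynomial cost, although the effect is defined without reference to it. Our estimator needs neither faithfulness nor recovery of the graph. Below the boundary it attains the nonparametric efficiency bound whenever some estimator of the outcome regression is consistent, however slowly.

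## 1. Introduction

Mediation studies often record many mediators that influence one another in unknown ways. Interventional effects (Vansteelandt and Daniel, 2017) are attractive in this setting, because the effect transmitted directly by one mediator is identified without the graph among the mediators (Loh et al., 2022). Wei, Cai, Shi and Song (2024) develop semiparametric inference for this effect, denoted $DM_j$, and for a graph-dependent companion $IM_j$. Their asymptotic normality result requires the errors of the mediator density and the outcome regression to have product $o(n^{-1/2})$. Both are functions of all $p$ mediators, and their discussion leaves open what is possible when $p$ is large.

Related work falls into three groups.

The first allows many mediators by modeling the outcome, linearly (Chakrabortty, Nandy and Li, 2018; Lahiry, Mukherjee and Sur, 2026) or through a single index (Y. Zhao et al., 2026).

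The second is nonparametric in fixed dimension. It includes multiply robust estimators (Benkeser and Ran, 2021; Xia and Chan, 2022) and sharp smoothness conditions for treatment effects (Robins et al., 2009; Liu et al., 2017).

The third concerns the limits of inference after causal discovery (Robins et al., 2003; R. Zhao, 2026). There the difficulty is that different graphs assign different values to the effect. That difficulty does not arise for $DM_j$.

None of these says how large $p$ may be without an outcome model, or whether knowing the graph matters for a graph-free effect. We answer both questions.

### Our Contributions

1. **Two boundaries.** With $\theta=\kappa/(2s)$, the critical number of mediators is $n^{(1-\theta)/(1+\theta)}$ for a known graph. For an unknown graph it is $n^{(1-\theta)/2}$, up to a logarithmic factor (Theorem 6.1). For twice differentiable mechanisms on a tree, without covariates, these are $n^{1/3}$ and $n^{1/4}$. As $s\to\infty$ they approach $n$ and $\sqrt n$.

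2. **Estimators that reach them.** For a known graph we build inverse weights whose errors accumulate like a martingale along the causal order. For an unknown graph we estimate the value that an augmented weighting estimator would take at the true mediator law. With any consistent outcome regression, the result is efficient (Theorem 6.2).

3. **A lower bound that isolates the graph.** We hide about $p$ weak edges among about $p^2$ candidates, on all of which the outcome depends (Proposition 6.3).

Several ideas are borrowed. Leaving the outcome unrestricted follows Robins and Ritov (1997). Wang and Shah (2024) debias a sparse propensity model by matching outcome moments, and our working regression adapts their device. Estimation of linear functionals over unions of convex sets was studied by Cai and Low (2004) and Juditsky and Nemirovski (2020). Chaining of robust mean estimators appears in Bartl and Mendelson (2025). The cost of an unknown support in sparse regression (Cai and Guo, 2017) is the parametric precedent for our gap.

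Section 2 sets up the model and Section 3 defines the effects. Sections 4 and 5 construct the estimators. Section 6 states the main results and Section 7 discusses their limits. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Graph Terminology

Fix an integer $q\ge1$ and a mediator $M_j$ of interest. Let $\mathfrak G_p$ be the set of directed acyclic graphs on $M_1,\dots,M_p$ in which each node has at most $q$ parents and $M_j$ has at most $q$ children. Then $|\mathfrak G_p|\le p^{qp}$. We write $\mathrm{Pa}_k$ for the parents of $M_k$. The covariates and the exposure may affect every mediator.

### 2.2. Model Assumptions

We observe $n$ independent copies of $(C,A,M,Y)$, where $C\in[0,1]^d$, $A\in\{0,1\}$, $M\in[0,1]^p$ and $|Y|\le1$. The case $d=0$ is allowed. Put $Z=(C,M)$, let $\pi_a$ be the density of $Z$ given $A=a$, and let $\mu(z)=E[Y\mid A=1,Z=z]$. Fix $L>2$ and $s>0$, and set
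$$\kappa=d+q+1,\qquad \theta=\frac{\kappa}{2s}.$$
Unless stated otherwise, $\theta<1$. A conditional density is *admissible* if its values lie in $[1/L,L]$ and its $s$-Hölder norm, jointly in its arguments, is at most $L$.

**Assumption 2.1 (Structure).** For $a=0,1$,
$$\pi_a(c,m)=f_{a,0}(c)\prod_{k=1}^p f_{a,k}(m_k\mid c,\mathrm{pa}_k)$$
with admissible factors. The density $g$ of $(A,C,M_j)$ has $s$-Hölder norm at most $L$ in $(c,m_j)$.

The last condition is automatic when $d=0$.

**Assumption 2.2 (Positivity).** $\Pr(A=a)\ge1/L$ for $a=0,1$, and $1/L\le\pi_0/\pi_1\le L$.

Let $\mathcal P(\mathcal G)$ be the set of laws satisfying both assumptions for the graph $\mathcal G$, and let $\mathcal P=\bigcup_{\mathcal G\in\mathfrak G_p}\mathcal P(\mathcal G)$. Nothing beyond boundedness is assumed about $Y$, and edges may be arbitrarily weak.

The dimension $p=p_n$ may grow. Constants, written $K$ or $c$ or hidden in $\lesssim$, depend only on $d,q,s,L$ and the constant in any assumed bound on $p$. Stochastic orders are uniform over the model.

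**Definition 2.3.** A functional $\psi$ is *root-$n$ estimable with unknown graph* if some estimator satisfies $\hat\psi-\psi=O_P(n^{-1/2})$ uniformly over $\mathcal P$. It is *root-$n$ estimable with known graph* if estimators $\hat\psi_{\mathcal G}$ satisfy this uniformly over $\mathcal G\in\mathfrak G_p$ and laws in $\mathcal P(\mathcal G)$.

Either property yields uniformly valid confidence intervals of length $O(n^{-1/2})$.

## 3. Definition of Causal Effects

The direct interventional effect (Wei et al., 2024, Definition 3.2) is
$$DM_j=E\int\mu(C,m)\,\pi_0(m_{-j}\mid C)\,\{\pi_1(m_j\mid C)-\pi_0(m_j\mid C)\}\,dm .$$
Let $\mathsf Tv=\int_0^1v\,dm_j$, viewed as a function of $z$ that is constant in $m_j$. With $f_C$ the density of $C$, define
$$P_1=\pi_1,\qquad P_0=\mathsf T\pi_0,\qquad w=\frac{P_0}{P_1},\qquad H=\frac{f_C(c)}{f_{0,0}(c)}\{\pi_1(m_j\mid c)-\pi_0(m_j\mid c)\}.$$
Then
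$$DM_j=\int H\mu\,P_0. \tag{3.1}$$
A draw from $P_0$ is obtained from a control unit by replacing $M_j$ with an independent uniform variable. At most $q+1$ factors involve $m_j$, so $w$ is bounded above and below.

The multiplier is a function $H=\mathsf H(g)$, built from partial integrals, products and quotients. Near $g$, the map $\mathsf H$ is twice differentiable in the supremum norm. Its derivative $\dot{\mathsf H}_g$ is a finite sum of partial integrations followed by bounded multiplications. Hence $\dot{\mathsf H}_g$ and its adjoint are bounded on $L^2$ and $L^\infty$, and are Lipschitz in $g$.

Put $\Theta=\int\mu P_0\,dm_{-j}$ and $\chi=\dot{\mathsf H}_g^*\Theta$. Differentiating the three factors in (3.1) gives the nonparametric efficient score
$$S=\frac{\mathbb 1(A=1)}{\Pr(A=1)}wH(Y-\mu)+\frac{\mathbb 1(A=0)}{\Pr(A=0)}\{\mathsf T(H\mu)-DM_j\}+\chi-E\chi. \tag{3.2}$$

The total individual effect depends on the graph through $\mathrm{Pa}_j$. In weighting form, Theorem 4.1 of Wei et al. (2024) reads
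$$TM_j=E\left[\frac{2A-1}{\Pr(A\mid C)}\left\{1-\frac{f_{M_j\mid C}(M_j\mid C)}{f_{A,j}(M_j\mid C,\mathrm{Pa}_j)}\right\}Y\right]. \tag{3.3}$$
The indirect interventional effect is $IM_j=TM_j-DM_j$.

## 4. Estimation with a Known Graph

Both estimators split the sample into a fixed number of equal folds. With probability tending to one, each fold has of order $n$ units in each arm. We write $\mathbb P_n^a$ for an average over arm $a$ of the fold in use.

### 4.1. Preliminary Estimates

Let $\Pi$ be the $L^2$ projection onto tensor-product piecewise polynomials of degree $\lceil s\rceil$ on a grid of mesh $h$. To estimate a factor $f(m\mid v)$, let $\Pi(m,m')$ be the projection kernel in the response coordinate. Regress $\Pi(m,M_{ik})$ on piecewise polynomials in the conditioning variables $V_i$ by least squares, and call the result $\hat f$. For a marginal density this is the usual projection estimator.

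**Lemma 4.1.** Suppose $nh^\kappa\ge n^c$. There is an event determined by the $V_i$, of probability at least $1-n^{-2}$ for large $n$, on which the following hold conditionally on the $V_i$:
$$\int\hat f\,dm=1,\qquad |E\hat f-f|\lesssim h^s,\qquad \operatorname{var}\hat f\lesssim\frac1{nh^\kappa},\qquad \operatorname{var}\int\phi\hat f\lesssim\frac{\|\phi\|_2^2}{n}\quad(\phi\in L^2).$$
Also, $\|\hat f-f\|_\infty\lesssim h^s+\sqrt{\log n/(nh^\kappa)}$ with probability at least $1-2n^{-2}$.

On fold 1, use mesh $(\log n/n)^{1/(2s+\kappa)}$ and replace each estimated factor by a nearest admissible one. This gives *pilots* $\bar f_{a,k}$, and similarly $\bar g$. For the true graph and $p\le n$, with probability tending to one all the pilots have supremum error at most
$$\delta=K(\log n/n)^{s/(2s+\kappa)}.$$
Since $\theta<1$, we have $\delta^2=o(n^{-1/2})$.

On fold 2, compute the projection estimator $\tilde g$ with mesh $n^{-1/(2s)}$, and set
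$$\hat H=\mathsf H(\bar g)+\dot{\mathsf H}_{\bar g}(\tilde g-\bar g),\qquad \tilde Y=\hat HY,\qquad \tilde\mu=\hat H\mu,\qquad \tilde\psi=\int\tilde\mu P_0 .$$
Taylor expansion and Lemma 4.1 give $\|\hat H-H\|_\infty=o_P(1)$ and
$$\tilde\psi-DM_j=\int(\dot{\mathsf H}_{\bar g}^*\Theta)(\tilde g-g)+O_P(\delta^2)=O_P(n^{-1/2}). \tag{4.1}$$
It remains to estimate $\tilde\psi$, conditionally on these two folds.

### 4.2. A Product Estimator

Use mesh $h=n^{-2/(2s+\kappa)}$. On a new fold, compute $\hat f_{0,k}$ from the controls. Compute $\hat f_{1,k}^{(1)},\hat f_{1,k}^{(2)},\hat f_{1,k}^{(3)}$ from three disjoint thirds of the exposed units. The same units serve for every $k$. Define
$$\hat W=\mathsf T\Big(\prod_{k=0}^p\hat f_{0,k}\Big)\prod_{k=0}^p\Bigg\{\frac1{\bar f_{1,k}}\sum_{i=0}^3\prod_{l=1}^i\Big(1-\frac{\hat f^{(l)}_{1,k}}{\bar f_{1,k}}\Big)\Bigg\}. \tag{4.2}$$
The estimator is $\mathbb P_n^1[\hat W\tilde Y]$, evaluated on a last fold.

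## 5. Estimation with an Unknown Graph

In this section $p=O\{(n/\log n)^{(1-\theta)/2}\}$. Put
$$r=\sqrt{\frac{p\log n}{n}},\qquad D=p\Big(\frac n{\log n}\Big)^{\theta},\qquad \tau=K\sqrt p\,\delta,\qquad \varepsilon_n=r\sqrt{\frac Dn}.$$
Using $1-\theta<1/(1+\theta)$ and $\theta<1$, one checks that
$$p\delta\to0,\qquad \tau^2\lesssim r,\qquad \tau+r\lesssim\sqrt{D/n}\to0,\qquad \sqrt n\,\varepsilon_n=p\Big(\frac{\log n}n\Big)^{(1-\theta)/2}. \tag{5.1}$$

A first-order correction leaves a remainder of order $p\delta^2$, which is too large near the boundary. We instead approximate the model by a union of convex sets. Tests can separate such sets at distance $r$, much finer than the accuracy $\tau$ of the pilots.

### 5.1. Local Linear Models

For every $\mathcal G\in\mathfrak G_p$, form the pilots and their products $\bar\pi_a^{\mathcal G}$. Let $\mathcal F_{\mathcal G}$ be the convex set of tuples $f=(f_{a,k})$ of admissible factors within $\delta$ of these pilots. With $\Pi$ of mesh $(\log n/n)^{1/(2s)}$, define
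$$\pi_a^f=\prod_kf_{a,k},\qquad \pi_a^{f,\mathrm{lin}}=\bar\pi_a^{\mathcal G}\Big\{1+\sum_k\frac{\Pi(f_{a,k}-\bar f_{a,k})}{\bar f_{a,k}}\Big\}.$$
Applying $\mathsf T$ in arm 0, and nothing in arm 1, gives $\bar P_a^{\mathcal G}$, $P_a^f$ and $P_a^{f,\mathrm{lin}}$. For each graph, the linearizations form a convex set of dimension $\lesssim D$.

**Lemma 5.1.** For every $\mathcal G$, every $a$, and $f,f'\in\mathcal F_{\mathcal G}$, with norms taken under $\bar P=\bar P_a^{\mathcal G}$:

1. $P_a^f/\bar P$ and $P_a^{f,\mathrm{lin}}/\bar P$ equal $1+o(1)$ uniformly.
2. $\|P_a^f/\bar P-1\|_4\le\tau$.
3. $\|(P_a^f-P_a^{f,\mathrm{lin}})/\bar P\|_2\lesssim r$.
4. $\|(P_a^f-P_a^{f'})/\bar P\|_2\lesssim\sqrt p\max_k\|f_{a,k}-f'_{a,k}\|_\infty$, and likewise for the linearizations.

### 5.2. The Algorithm

We use the following result of Birgé (1983) and Le Cam (1986, Section 16.4). Suppose two convex sets of densities satisfy $\|\sqrt b-\sqrt{b'}\|_2\ge\rho$ for all members $b$ of one and $b'$ of the other. Then some test on $m$ observations distinguishes them with both error probabilities at most $e^{-m\rho^2/2}$.

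A candidate is *undefeated* if it wins every comparison it enters. The constants below are sufficiently large, with $K_1$ chosen after $K_2$. If a step has no solution, the algorithm returns zero.

**Step 1: reference densities (fold 3).** For each arm $a$, let $\mathcal B_{\mathcal G}$ be the convex set of densities $b$ with
$$|b/\bar P_a^{\mathcal G}-1|\le\tfrac1{10},\qquad \|b/\bar P_a^{\mathcal G}-1\|_{L^4(\bar P_a^{\mathcal G})}\le\tau .$$
Test every pair of these sets at Hellinger distance at least $Kr$. Let $\hat P_a$ be the density $\bar P_a^{\mathcal G}$ of an undefeated graph.

From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\hat P_1)$, or to its square for pairs of functions. Let $\hat w=\min(\hat P_0/\hat P_1,K)$, and let
$$B_{\mathcal G}=\big\{\bar P_a^{\mathcal G}/\hat P_a\in[\tfrac12,2]\text{ for }a=0,1\big\}\cap\big\{\hat P_0/\hat P_1\in[1/K,K]\big\}.$$
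For $f\in\mathcal F_{\mathcal G}$, and for any pair $x=(x_0,x_1)$, define
$$w^f=\mathbb 1_{B_{\mathcal G}}\frac{P_0^f}{P_1^f},\qquad x_a^f=\mathbb 1_{B_{\mathcal G}}\frac{P_a^{f,\mathrm{lin}}}{\hat P_1},\qquad \lambda(x)=\hat w+x_0-\hat wx_1 .$$
Thus $\lambda$ linearizes $x_0/x_1$ at $(\hat w,1)$.

**Step 2: working regression (fold 4).** Let $\mathcal W$ consist of all $w^f$ and $\lambda(x^f)$, over all graphs, and let
$$\mathcal V=\{v-v':v,v'\in\mathcal W,\ \|v-v'\|\le K_1r\}.$$
Take minimal $2^{-l}K_1r$-nets of $\mathcal V$, starting from $\{0\}$ at $l=0$. A *link of level $l$* is a difference of points in nets $l$ and $l-1$ that has norm at most $3\cdot2^{-l}K_1r$.

Put $t_l=KD4^{\theta l}$, and use the levels with $t_l\le cn$. For each link $v$, let $\hat m(v)$ be the median of $\lceil Kt_l\rceil$ block means of $v(Z)\tilde Y$ among exposed units. Choose $\hat u$ with $\|\hat u\|_\infty\le K$ and
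$$|\langle v,\hat u\rangle-\hat m(v)|\le K\|v\|\sqrt{t_l/n}\quad\text{for every link }v. \tag{5.2}$$

**Step 3: slicing (fold 5).** Let $\ell(v)=\mathbb P_n^1[v(Z)\{\tilde Y-\hat u(Z)\}]$. Cut each set $\{x^f:f\in\mathcal F_{\mathcal G}\}$ into convex *slices*, according to which interval $[i/n,(i+1)/n)$ contains $\ell(\lambda(x^f))$.

**Step 4: choosing a slice (fold 6).** For two slices at distance above $K_2r$, take a unit vector $(v_0,v_1)$ that separates them by that margin. Estimate $\int v_0P_0+\int v_1P_1$ by medians of $\lceil Kp\log n\rceil$ block means. The winner is the slice on the same side of the middle of the gap as this estimate. Choose any $\hat x$ in an undefeated slice, and return
$$\widehat{DM}_j=\mathbb P_n^0[\mathsf T\hat u]+\ell(\lambda(\hat x)),$$
with both averages taken on fold 5.

The chosen graph may be wrong, and $\hat u$ need not be consistent. The estimator nevertheless behaves as if the true weight $w$ had been used.

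**Proposition 5.2.** Uniformly over $\mathcal P$,
$$\widehat{DM}_j=\mathbb P_n^0[\mathsf T\hat u]+\mathbb P_n^1[w(\tilde Y-\hat u)]+O_P(\varepsilon_n).$$

## 6. Asymptotic Behavior

**Theorem 6.1 (The two boundaries).** Let $s>\kappa/2$.

(i) With known graph, $DM_j$ is root-$n$ estimable if and only if
$$p=O\big(n^{(2s-\kappa)/(2s+\kappa)}\big).$$

(ii) With unknown graph, $DM_j$ is root-$n$ estimable
$$\text{if}\quad p=O\big((n/\log n)^{(2s-\kappa)/(4s)}\big),\qquad\text{and only if}\quad p=O\big(n^{(2s-\kappa)/(4s)}\big).$$

If $p\ge n^\gamma$ with $\gamma$ above the relevant exponent, the minimax rate is slower than $n^{-1/2}$ by a power of $n$.

Theorem 6.1 uses no information about the outcome regression. A small amount of information suffices for efficiency.

**Theorem 6.2 (Efficiency without a rate).** Let $p=o\{(n/\log n)^{(2s-\kappa)/(4s)}\}$. Suppose an estimator $\hat\mu$, bounded by one, satisfies $\|\hat\mu-\mu\|_{L^2(\pi_1)}=o_P(1)$ uniformly over $\mathcal P'\subset\mathcal P$. Then a modification $\widehat{DM}_j^{\,*}$ of the estimator in Section 5 remains root-$n$ consistent over $\mathcal P$ and satisfies, uniformly over $\mathcal P'$,
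$$\widehat{DM}_j^{\,*}-DM_j=\frac1n\sum_{i=1}^nS_i+o_P(n^{-1/2}).$$
If $ES^2$ is bounded away from zero on $\mathcal P'$, the Wald interval is uniformly valid there.

The negative halves of Theorem 6.1 come from one construction. In it, each of $b$ mediators chooses its parents from $N$ candidate sets.

**Proposition 6.3 (Lower bound).** Let $s>0$, $1\le N\le b$ and $1+b+qN\le p$. Put
$$\alpha=(N/n)^{2s/(2s+\kappa)},\qquad \Delta=\alpha\sqrt{b/N}.$$
Suppose $b\alpha\to0$, $nb(b-1)\alpha^4\to0$ and $\sqrt n\,\Delta\to\infty$. Then, for some $c>0$,
$$\liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal P}\ \Pr\big(|\hat\psi-DM_j|>c\Delta\big)\ge\tfrac13 .$$
If $N=1$, this holds with the supremum over a single model $\mathcal P(\mathcal G)$.

Taking $b=N=1$ shows that for $s<\kappa/2$, root-$n$ estimation already fails with $q+2$ mediators and a known graph.

**Corollary 6.4 (Total and indirect effects).** Suppose the parent set of $M_j$ is supplied. Then $TM_j$ is root-$n$ estimable for every $p$. Moreover, Theorem 6.1 holds for $IM_j$, according to whether the rest of the graph is known.

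## 7. Discussion

The graph plays no part in identifying $DM_j$, yet it changes polynomially the number of mediators that can be analyzed. The edges responsible have amplitude near $n^{-1/2}$. Each is too weak to detect, but together they bias the effect. An assumption that structure learning succeeds excludes these laws.

The proofs also cover the mean of $Y(1,M(0))$, which underlies natural effects. Take $\mathsf T$ to be the identity and $H=f_C/f_{0,0}$, and delete the factor $\varphi(M_j)$ from the outcome in the lower bound.

Three limitations remain:

- The bounds in Theorem 6.1(ii) differ by $(\log n)^{(1-\theta)/2}$, and we do not determine the exact minimax rate beyond either boundary.
- The unknown-graph estimator searches over all graphs and uses $s$, $q$ and $L$. Whether a polynomial-time or adaptive method reaches the boundary is open.
- Assumption 2.2 limits the combined effect of the exposure on the mediators. The upper bounds use it, and the lower bounds hold despite it.

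## Appendix A. Technical Proofs

We condition on the exposures, except where $g$ is estimated. We work on the event that the pilots for the true graph have error at most $\delta$ and $\hat H$ is bounded. When one graph is under discussion, its nodes are labeled in topological order, with $Z_0=C$.

### A.1. The Proofs of Section 4

**Proof of Lemma 4.1.** The covariates together with any $q+1$ or fewer mediators have a density bounded above and below. To see this, bound their own factors by $L^{\pm1}$ and integrate out the others in reverse order.

Let $d'\le\kappa-1$ be the dimension of $V$. Each cell has expected count of order $nh^{d'}\ge n^c$, and the polynomials on a cell have fixed dimension. By Bernstein's inequality, the empirical and Lebesgue norms are therefore equivalent on the piecewise polynomials, with the stated probability.

On that event, $\hat f(m\mid v)=\sum_i\omega_i(v)\Pi(m,M_{ik})$. The weights reproduce polynomials and satisfy $|\omega_i|\lesssim(nh^{d'})^{-1}$. They vanish except at the $O(nh^{d'})$ points in the cell of $v$. This gives the first three claims.

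For the fourth, $\int\phi\hat f$ is a sum of conditionally independent terms. By Cauchy–Schwarz, the term for a point in cell $I$ has second moment
$$\lesssim n^{-2}h^{-d'}\int_I\int\phi^2\,dm\,dv .$$
Summing over points and cells gives the claim. The supremum bound follows from Bernstein's inequality applied to the polynomially many coefficients of $\hat f$. ∎

**Proof of sufficiency in Theorem 6.1(i).** Put $\beta=h^s=n^{-1/(1+\theta)}$ and $\nu=1/(nh^\kappa)=n^{-(1-\theta)/(1+\theta)}$. The hypothesis is $p\nu\lesssim1$. It implies
$$p\beta^2\lesssim n^{-1},\qquad p\beta+p\delta^2\to0 .$$

Fix an arm, with density $\pi$. In arm 0 let $1+\xi_k=\hat f_{0,k}/f_{0,k}$. In arm 1 let $1+\xi_k$ be $f_{1,k}$ times the $k$th brace in (4.2). Put $R_k=\prod_{l\le k}(1+\xi_l)$. We claim that, for every $\phi\in L^2(\pi)$,
$$\sup_{k,z}ER_k(z)^2\lesssim1,\qquad E\Big\{\int\phi(R_p-1)\pi\Big\}^2\lesssim\frac{\|\phi\|^2_{L^2(\pi)}}n. \tag{A.1}$$

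Let $E_k$ and $\operatorname{var}_k$ be conditional on coordinates $0,\dots,k-1$ of all units in the fold. The event of Lemma 4.1 for factor $k$ is determined by these coordinates. Set $\xi_k=0$ when it fails. This changes the estimator with vanishing probability.

Write $\xi_k=\xi_k'+\xi_k''$. In arm 0 take $\xi_k''=0$. In arm 1 take $\xi_k'=-(\hat f^{(1)}-f)/f$, suppressing subscripts. With $t=1-f/\bar f$ and $e_l=(\hat f^{(l)}-f)/\bar f$,
$$1+\xi_k=(1-t)\sum_{i=0}^3\prod_{l\le i}(t-e_l).$$
So $\xi_k''$ consists of $-t^4$, single terms $e_l$ with coefficients $O(\delta)$, and products of two or three distinct $e_l$ with bounded coefficients. The $e_l$ are conditionally independent.

Lemma 4.1, with the Efron–Stein inequality for the products, now gives
$$|E_k\xi_k'|\lesssim\beta,\qquad |E_k\xi_k''|\lesssim\delta\beta,\qquad E_k\xi_k^2\lesssim\nu .$$
For any $v$ that is fixed given the conditioning, it also gives
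$$\operatorname{var}_k\int v\xi_k'\pi\lesssim\frac{\|v\|^2_{L^2(\pi)}}n,\qquad \operatorname{var}_k\int v\xi_k''\pi\lesssim\frac{(\delta^2+\nu)\|v\|^2_{L^2(\pi)}}{n}\lesssim\frac{\|v\|^2_{L^2(\pi)}}{pn}.$$
Here we first replace $v$ by its conditional mean given the arguments of factor $k$. Since $E_k(1+\xi_k)^2\le1+K/p$, the first part of (A.1) follows.

Let $\phi_k=E_\pi[\phi\mid Z_0,\dots,Z_k]$, $\phi_{-1}=E_\pi\phi$ and $d_k=\phi_k-\phi_{k-1}$. Because $\int\xi_k'f_k\,dz_k=0$,
$$\int\phi(R_p-1)\pi=\sum_k\Big\{\int d_kR_{k-1}\xi_k'\,\pi+\int\phi_kR_{k-1}\xi_k''\,\pi\Big\}.$$
With norms in $L^2(\pi)$, we have $\sum_k\|d_k\|^2\le\|\phi\|^2$ and $\|\phi_k\|\le\|\phi\|$. The conditionally centered summands are martingale differences, with total variance $\lesssim\|\phi\|^2/n$. The sum of their conditional means has root mean square
$$\lesssim\beta\sum_k\|d_k\|+p\delta\beta\|\phi\|\lesssim\sqrt p\,\beta\|\phi\|\lesssim\|\phi\|/\sqrt n .$$
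This proves (A.1).

Let $R^0$ and $R^1$ be the final products in the two independent arms. Then $\hat W=\mathsf T(R^0\pi_0)R^1/\pi_1$, so $\sup_zE\hat W(z)^2\lesssim1$. The estimator is therefore within $O_P(n^{-1/2})$ of $\int\tilde\mu\,\mathsf T(R^0\pi_0)R^1$. Apply (A.1) in arm 1 with $\phi=\tilde\mu\,\mathsf T(R^0\pi_0)/\pi_1$, and then in arm 0 with $\phi=\mathsf T\tilde\mu$. The integral equals $\tilde\psi+O_P(n^{-1/2})$, and (4.1) completes the proof. ∎

### A.2. The Proofs of Section 5

**Proof of Lemma 5.1.** Applying $\mathsf T$ replaces each density ratio by a conditional expectation. By Jensen's inequality, it suffices to work before $\mathsf T$ is applied.

The functions $t_k=(f_k-\bar f_k)/\bar f_k$ are martingale differences under $\bar\pi$, bounded by $L\delta$. The functions $t_k^\Pi=\Pi(f_k-\bar f_k)/\bar f_k$ are also martingale differences, because $\Pi$ preserves a zero integral in $z_k$. Moreover, $\Pi$ is bounded in the supremum norm, and $|t_k-t_k^\Pi|\lesssim\sqrt{\log n/n}$.

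Part 1 follows from $p\delta\to0$. The martingale $R_k=\prod_{l\le k}(1+t_l)$ then has increments $O(\delta)$, and Azuma's inequality gives part 2.

For part 3, write
$$R_p-1-\sum_kt_k^\Pi=\sum_k\{(R_{k-1}-1)t_k+t_k-t_k^\Pi\}.$$
The summands are orthogonal, so the norm is $\lesssim\sqrt p\,\tau\delta+r\lesssim r$.

For part 4, let $\eta=\max_k\|f_k-f_k'\|_\infty$. Orthogonality gives
$$\|R_k-R_k'\|_2^2\le(1+K\delta^2)\|R_{k-1}-R'_{k-1}\|_2^2+K\eta^2 .$$
Iterating proves the claim. For the linearizations it follows directly from orthogonality. ∎

**Proof of Proposition 5.2.** Let $\mathcal G$ be a true graph and $f^*\in\mathcal F_{\mathcal G}$ the true factors. Write
$$B=B_{\mathcal G},\qquad x_a=\mathbb 1_BP_a/\hat P_1,\qquad x^*=x^{f^*}.$$
All bounds below hold with probability tending to one.

*(a) The reference densities.* The set $\mathcal B_{\mathcal G}$ contains $P_a$ by Lemma 5.1. A union bound over $\mathfrak G_p$ shows that it is undefeated, so the selected set is within Hellinger distance $Kr$ of it. Take $b\in\mathcal B_{\mathcal G}$ and $b'$ in the selected set with $\|\sqrt b-\sqrt{b'}\|_2\lesssim r$.

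Where $\bar P_a^{\mathcal G}/\hat P_a\notin[1/2,2]$, the ratio $b/b'$ is bounded away from one. That region therefore has mass $\lesssim r^2$ under $b+b'$, and hence under $P_a+\hat P_a$. Since $P_0\asymp P_1$, the last condition defining $B$ follows from the others, and
$$(P_0+P_1+\hat P_0+\hat P_1)(B^c)\lesssim r^2. \tag{A.2}$$

On $B$ all these densities are comparable, and
$$\frac{P_a}{\hat P_a}=\frac{P_a}{\bar P_a^{\mathcal G}}\cdot\frac{\bar P_a^{\mathcal G}}{b}\cdot\frac b{b'}\cdot\frac{b'}{\hat P_a}.$$
Three of the factors differ from one by $O(\tau)$ in $L^4$. The factor $b/b'$ is bounded and differs from one by $O(r)$ in $L^2$, hence by $O(\sqrt r)$ in $L^4$. With (5.1) and (A.2), this gives
$$\|x_1-1\|\lesssim\tau+r,\qquad \|x_1-1\|_{L^4(\hat P_1)}+\|x_0-\hat w\|_{L^4(\hat P_1)}\lesssim\sqrt r. \tag{A.3}$$

The difference $\mathbb 1_Bw-\lambda(x)$ equals $(x_0-\hat wx_1)(1/x_1-1)$ on $B$, and $-\hat w$ off $B$. By (A.2), (A.3) and Lemma 5.1(3),
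$$\|x-x^*\|\lesssim r,\qquad \|w^{f^*}-\lambda(x^*)\|\lesssim r. \tag{A.4}$$

*(b) Medians of means.* Let $p\log n\le t\le cn$, and fix at most $e^t$ functions $v$ that do not depend on the current fold. We claim that the medians of $\lceil Kt\rceil$ block means estimate $\langle v,x_a\rangle$ and $\langle v,\tilde\mu x_1\rangle$ with error $\lesssim\|v\|\sqrt{t/n}$.

First set to zero the contributions of observations outside $B$. The modified summands have exactly these means, and have variance $\lesssim\|v\|^2$. By Chebyshev's inequality, each block misses the stated accuracy with probability at most $1/8$. By Hoeffding's inequality, at most a quarter of the blocks miss it, simultaneously for all $v$, except with probability $e^{-t}$.

By (A.2) and a Chernoff bound, the fold has $O(p\log n)$ observations outside $B$. This is a single event, common to all $t$ and $v$. Restoring these observations changes fewer than a quarter of the blocks, which proves the claim.

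*(c) The working regression.* The class $\mathcal W$ is uniformly bounded. For any graph $\mathcal G'$, the densities $\bar P_0^{\mathcal G'}$, $\bar P_1^{\mathcal G'}$ and $\hat P_1$ are comparable on $B_{\mathcal G'}$. So by Lemma 5.1, the maps $f\mapsto w^f$ and $f\mapsto\lambda(x^f)$ are $K\sqrt p$-Lipschitz from the supremum norm to $\|\cdot\|$.

A Hölder ball in at most $\kappa$ variables has entropy $\lesssim\eta^{-2\theta}$ at radius $\eta$. Hence $\mathcal V$ has entropy $\lesssim p\log n+p(\sqrt p/u)^{2\theta}$ at radius $u$, and there are at most $e^{t_l}$ links of level $l$.

By (b), the function $\tilde\mu x_1$ satisfies (5.2), so $\hat u$ exists. Write $v\in\mathcal V$ as a sum of links up to the last level $l^*$, plus a remainder of norm $\lesssim2^{-l^*}r$. Since $t_{l^*}\asymp n$ and $\theta<1$,
$$|\langle v,\tilde\mu x_1-\hat u\rangle|\lesssim\sum_{l\le l^*}2^{-l}r\sqrt{t_l/n}+2^{-l^*}r\lesssim\varepsilon_n .$$

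The mean of $\ell(v)$ over fold 5 is
$$\int v(\tilde\mu-\hat u)P_1=\langle v,\tilde\mu x_1-\hat u\rangle+\langle v,\hat u(1-x_1)\rangle+O(r^2).$$
The middle term is $O\{r(\tau+r)\}=O(\varepsilon_n)$ by (A.3) and (5.1). Using (A.2) once more,
$$\sup_{v\in\mathcal V}|E\ell(v)|\lesssim\varepsilon_n,\qquad \sup_{v\in\mathcal V}\|v\|_{L^2(P_1)}\lesssim r. \tag{A.5}$$

*(d) Linearization at the truth.* By (A.4), $w^{f^*}-\lambda(x^*)\in\mathcal V$. Also, $w-w^{f^*}$ is bounded and supported on $B^c$. Chebyshev's inequality for the single function $w-\lambda(x^*)$ gives
$$|\ell(w)-\ell(\lambda(x^*))|\lesssim\varepsilon_n. \tag{A.6}$$

*(e) A modulus of continuity.* We claim that, simultaneously for all pairs of graphs and all $f,f'$ in their local classes,
$$\|x^f-x^{f'}\|\le2K_2r\quad\Longrightarrow\quad|\ell(\lambda(x^f))-\ell(\lambda(x^{f'}))|\lesssim\varepsilon_n. \tag{A.7}$$
For $K_1$ large, the differences $v=\lambda(x^f)-\lambda(x^{f'})$ belong to $\mathcal V$, so (A.5) controls their means.

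For a fixed pair of graphs, these differences lie in a space of dimension $\lesssim D$. Expanding in an $L^2(P_1)$-orthonormal basis of that space and applying Cauchy–Schwarz gives
$$E\sup_v|\ell(v)-E\ell(v)|\lesssim r\sqrt{D/n}.$$
The summands are bounded and have variance $\lesssim r^2$. By Talagrand's inequality (Bousquet, 2002), the supremum exceeds twice its mean by more than $K(r\sqrt{t/n}+t/n)$ with probability at most $e^{-t}$. Take $t=Kp\log n$ and a union bound over pairs of graphs. The added term is $O(r^2)=O(\varepsilon_n)$, which proves (A.7).

*(f) The selected slice.* Each graph has $O(n)$ slices, so Step 4 makes at most $e^{Kp\log n}$ comparisons. By (b) and (A.4), every estimate in that step is within $Kr$ of $\langle v_0,x_0^*\rangle+\langle v_1,x_1^*\rangle$. This constant does not depend on $K_1$ or $K_2$. For $K_2$ large, the slice containing $x^*$ is therefore undefeated.

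The selected slice is also undefeated, so the two slices are at distance at most $K_2r$. Apply (A.7) to a nearly closest pair of their points. Since $\ell\circ\lambda$ varies by at most $1/n$ on each slice,
$$|\ell(\lambda(\hat x))-\ell(\lambda(x^*))|\lesssim\varepsilon_n+1/n\lesssim\varepsilon_n .$$
Together with (A.6), this proves the proposition. ∎

### A.3. The Proofs of Section 6

**Proof of sufficiency in Theorem 6.1(ii).** Given the first four folds, the two averages in Proposition 5.2 have bounded summands. Their means add to
$$\int\hat uP_0+\int(\tilde\mu-\hat u)P_0=\tilde\psi .$$
Now apply (4.1) and (5.1). ∎

**Proof of Theorem 6.2.** Fit $\hat\mu$ on fold 1. In Step 2, choose the feasible $\hat u$ nearest to $\hat H\hat\mu$. Put
$$\hat\chi=\dot{\mathsf H}_{\bar g}^*\int\hat\mu\hat P_0\,dm_{-j},$$
and add $\mathbb P_n\hat\chi-\int\hat\chi\tilde g$ to the estimator, where $\mathbb P_n$ averages over all of fold 5. The function $\hat\chi$ is bounded and independent of folds 2 and 5. So the added term is $O_P(n^{-1/2})$ over $\mathcal P$.

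Now work on $\mathcal P'$. By (A.2) and (A.3), $\hat P_a-P_a\to0$ in total variation. Since $\tilde\mu x_1$ is feasible,
$$\|\hat u-\hat H\hat\mu\|\le\|\tilde\mu x_1-\hat H\hat\mu\|=o_P(1).$$
It follows that $\hat u-H\mu\to0$ in $L^2(P_1)$, that $\mathsf T\hat u-\mathsf T(H\mu)\to0$ in $L^2(\pi_0)$, and that $\hat\chi-\chi\to0$ in $L^2$, all in probability.

By (4.1), the added term plus $\tilde\psi-DM_j$ equals
$$\Big(\mathbb P_n\hat\chi-\int\hat\chi g\Big)+\int(\dot{\mathsf H}_{\bar g}^*\Theta-\hat\chi)(\tilde g-g)+O_P(\delta^2).$$
The middle term is $o_P(n^{-1/2})$ by Lemma 4.1. With Proposition 5.2 and $\varepsilon_n=o(n^{-1/2})$, the total error is $\mathbb P_nS+o_P(n^{-1/2})$.

Averaging over the six cyclic rotations of the folds gives the stated expansion. The score $S$ is bounded, so the Lindeberg condition holds. Substituting $\hat w,\hat H,\hat\mu,\hat\chi$, the arm frequencies and the estimate into (3.2) gives a consistent estimator of its variance. ∎

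**Proof of Proposition 6.3.**

*Construction.* Take $\Pr(A=1)=1/2$ and $C$ uniform. Among the mediators other than $M_j$, choose $b$ children $W_1,\dots,W_b$ and $N$ further disjoint blocks $U_1,\dots,U_N$ of size $q$.

Fix a smooth nonzero function $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi=0$. Divide $[0,1]^\kappa$ into $J=h^{-\kappa}$ cubes, with $h\asymp\alpha^{1/s}$. Then
$$J\asymp n^2\alpha^2/N^2. \tag{A.8}$$
For $l\le b$, $u\le N$ and a cube $I$, let $\varphi_{luI}$ be the tensor power of $\varphi$ rescaled to $I$, as a function of $(C,U_u,W_l)$. These functions are bounded by one. They are orthogonal under Lebesgue measure, with squared norm $c_0/J$ for a constant $c_0\in(0,1]$.

Draw independent $\gamma_{luI}\sim N(0,1)$ and independent uniform $\sigma(l)\in\{1,\dots,N\}$. Set $\epsilon=(bN)^{-1/2}$ and
$$F=\epsilon\sum_{l,u,I}\gamma_{luI}\varphi_{luI},\qquad \zeta_l=\sum_I\sin(\gamma_{l\sigma(l)I})\,\varphi_{l\sigma(l)I}.$$
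With $\eta>0$ a small constant, define the two arms as follows.

- In arm 1, $\pi_1=1+\eta\varphi(m_j)$ and $Y=\varphi(M_j)\sin\{F(Z)+\xi\}$, where $\xi\sim N(0,1)$.
- In arm 0, $\pi_0=\prod_l(1+t\zeta_l)$ and $Y=0$.

The null has $t=0$ and the alternative has $t=\eta\alpha$. For small $\eta$, all factors are admissible for the graph with edges $U_{\sigma(l)}\to W_l$. Positivity holds because $b\alpha\to0$. If $N=1$, the graph is fixed. Finally,
$$DM_j=\eta e^{-1/2}\|\varphi\|_2^2\,\Psi,\qquad \Psi=\int\sin(F)\,\pi_0 .$$

*Separation.* Fix $\sigma$ and $z$. For each $(l,u)$, at most one bump is nonzero at $z$. Hence $F(z)$ has variance $V(z)\le1$. Let $y_l$ be the value of that bump for $(l,\sigma(l))$. The identity $E[e^{iy\gamma}\sin\gamma]=ie^{-(1+y^2)/2}\sinh y$ gives
$$E_\gamma[e^{iF(z)}\pi_0(z)]=e^{-V(z)/2}\prod_l\{1+ite^{-1/2}y_l\sinh(\epsilon y_l)\}.$$
Each factor has modulus at least one and argument of order $t\epsilon y_l^2$. The arguments sum to $o(1)$, since $tb\epsilon\le\eta\Delta\to0$. Taking imaginary parts and integrating over $z$ gives $E_\gamma\Psi=0$ under the null, and $E_\gamma\Psi\gtrsim tb\epsilon=\eta\Delta$ under the alternative.

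The derivative of $\Psi$ in $\gamma_{luI}$ is
$$\epsilon\int\cos(F)\pi_0\,\varphi_{luI}+\mathbb 1\{u=\sigma(l)\}\Big[t\cos(\gamma_{luI})\int\sin(F)\pi_0\,\varphi_{luI}+O(t^2/J)\Big].$$
Since $b\alpha\to0$ and $N\le b$, we have $t\le\epsilon$ and $bt^2\le1$ for large $n$. The Gaussian Poincaré inequality, Bessel's inequality and (A.8) give
$$\operatorname{var}_\gamma\Psi\lesssim\frac{\epsilon^2+t^2+bt^4}{J}\lesssim\frac1{bNJ}\asymp\frac1{n^2\Delta^2}=o(\Delta^2).$$
So, with prior probability tending to one, $DM_j$ is $o(\Delta)$ under the null and at least a constant multiple of $\Delta$ under the alternative.

*Indistinguishability.* Give the statistician $n$ units in each arm, and reveal $F(Z_i)+\xi_i$ for the exposed units. The exposed data have the same law under both hypotheses, and the controls are uniform under the null. The chi-square divergence between the two mixtures therefore satisfies
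$$1+\chi^2=E\Big(\int\pi_0^{\sigma,\gamma}\,\pi_0^{\sigma',\gamma'}\Big)^n,$$
where $\sigma,\sigma'$ are independent prior draws and $\gamma,\gamma'$ are independent posterior draws given the exposed data.

Integrate out the children first. This leaves $\prod_l(1+t^2\int\zeta_l\zeta_l'\,dw_l)$. Expanding the product and integrating over the remaining variables gives
$$\int\pi_0^{\sigma,\gamma}\pi_0^{\sigma',\gamma'}\le\exp\Big\{\frac{c_0t^2}{J}X+2b(b-1)t^4\Big\},$$
where
$$X=\sum_{l:\,\sigma(l)=\sigma'(l)}\ \sum_I\sin\gamma_{l\sigma(l)I}\,\sin\gamma'_{l\sigma(l)I}.$$

Condition on $\sigma$, $\sigma'$ and the exposed $Z_i$. Let $m$ be the number of $l$ with $\sigma(l)=\sigma'(l)$, and let $\Phi$ be the matrix of bump values at the $Z_i$. Then $(\gamma,\gamma')$ is jointly Gaussian, with standard marginals and cross-covariance
$$\Gamma=\mathrm{Id}-(\mathrm{Id}+\epsilon^2\Phi^\top\Phi)^{-1},\qquad 0\preceq\Gamma\preceq\epsilon^2\Phi^\top\Phi .$$
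For any index $\iota$,
$$E[\sin\gamma_\iota\sin\gamma_\iota']=e^{-1}\sinh\Gamma_{\iota\iota}\le\Gamma_{\iota\iota}.$$
The bumps for one pair $(l,u)$ have disjoint supports, so their diagonal entries sum to at most $n\epsilon^2$. Hence $EX\le mn\epsilon^2$.

The function $X$ is $\sqrt{2mJ}$-Lipschitz, and the joint covariance matrix has norm at most 2. Gaussian concentration gives
$$Ee^{yX}\le\exp(ymn\epsilon^2+2y^2mJ),\qquad y\ge0 .$$
Take $y=c_0nt^2/J$, and average over $m\sim\mathrm{Bin}(b,1/N)$. This yields
$$1+\chi^2\le\exp\Big\{\frac bN(e^\Lambda-1)+o(1)\Big\},\qquad \Lambda=\frac{n^2t^2(\epsilon^2+2t^2)}J\lesssim\eta^2\frac Nb,$$
where the last bound uses (A.8). For small $\eta$, the total variation distance is eventually below $1/4$.

An estimator with error at most $c\Delta$, for small $c$, defines a test between the two priors. The error probabilities of any such test sum to at least $3/4$, so one of them is at least $3/8$. This proves the proposition. ∎

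**Proof of necessity in Theorem 6.1.** Suppose $p$ is not of the stated order. Pass to a subsequence along which the ratio diverges, and let $T\to\infty$ slowly enough that $1+b+qN\le p$ in the choices below.

For an unknown graph, take $b=N=\lceil Tn^{(1-\theta)/2}\rceil$. Then $\sqrt n\Delta\asymp T^{1/(1+\theta)}$. Up to powers of $T$, the quantities $b\alpha$ and $nb^2\alpha^4$ are $n^{-\theta/2}$ and $n^{-\theta}$.

For a known graph, take $N=1$ and $b=\lceil Tn^{(1-\theta)/(1+\theta)}\rceil$. Then $\sqrt n\Delta\asymp\sqrt T$, while $b\alpha\asymp Tn^{-\theta/(1+\theta)}$ and $nb^2\alpha^4\asymp T^2/n$.

Proposition 6.3 applies in both cases. If $p$ exceeds the boundary by a power of $n$, then $T$ can be a small power of $n$, which proves the last assertion of the theorem. ∎

**Proof of Corollary 6.4.** The weight multiplying $Y$ in (3.3) is built from $g$, $f_{0,j}$ and $f_{1,j}$ by partial integrals, products and quotients. Linearize it at the pilots, and insert the estimators of Lemma 4.1 with mesh $n^{-1/(2s)}$, as was done for $\hat H$. The resulting weight is bounded with probability tending to one. As in (4.1), it changes the expectation in (3.3) by $O_P(n^{-1/2}+\delta^2)$.

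Averaging on a fresh fold therefore estimates $TM_j$ at rate $n^{-1/2}$, for every $p$. Since $IM_j=TM_j-DM_j$, both upper bounds transfer to $IM_j$. The lower bounds transfer as well, because $\mathrm{Pa}_j$ is empty throughout their construction. ∎
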